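\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,linkcolor=red,citecolor=gray]{hyperref}
\tcbset{colback=white,arc=0pt,outer arc=0pt,boxrule=0.5pt,left=4pt,right=4pt,top=3pt,bottom=3pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Net}{\mathcal{T}_{n,\gamma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wta}{\textup{WTA}}
\newcommand{\ewta}{\textup{WTA-EXP}}
\DeclareMathOperator{\pot}{pot}
\newcommand{\spara}[1]{\medskip\noindent\textbf{#1}}

\title{A Short Proof of Winner-Take-All Convergence\\ with Two Inhibitors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

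\begin{abstract}
In this work we give a short proof of the two-inhibitor winner-take-all theorem of Lynch, Musco, and Parter. The theorem concerns a stochastic spiking network with $n$ inputs, $n$ outputs, and two inhibitory neurons. From any initial configuration, the network selects one output and keeps it firing for a prescribed period. Selection takes $O(\log n)$ steps in expectation, and $O(\log n\cdot\log(1/\delta))$ steps with probability $1-\delta$. We observe that, apart from rare errors, each step applies one of three operations to the set of firing outputs: union with a random set, no change, or intersection with a random set. Convergence then comes down to the probability that a run of intersections isolates one element. The proof is self-contained, treats the same network under the same hypotheses, and gives smaller constants.
\end{abstract}

\section{Background and Introduction to Results}

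Neural circuits can be studied as distributed algorithms, by fixing a model and a task and then bounding the number of neurons and time steps that the task needs. Lynch, Musco, and Parter \cite{LMP17,LMP19} carried this out for symmetry breaking in \emph{stochastic spiking neural networks}, where each neuron fires with a probability determined by the recent spikes of its neighbors. Their basic construction is very small, but its full analysis is long. Our goal is an analysis about as simple as the construction.

\subsection{The Winner-Take-All Problem}

In the winner-take-all (WTA) problem, some of $n$ input neurons fire steadily. The network must reach, and then hold, a state in which just one of the corresponding outputs fires. It must do so from every initial configuration.

The two-inhibitor solution first appeared in \cite{LMP17}, with asymptotic bounds. In that model the inhibitors respond to the outputs within the same round, so a lone firing output is already stable. In Musco's thesis \cite{Mus18} and in \cite{LMP19}, all neurons update simultaneously. Inhibition then lags by one step, it can silence a lone output, and its initial state is arbitrary. The main results for this network are Theorem~3.2 of \cite{LMP19} and its expected-time form, Theorem~3.3. These are the results we reprove. The first is restated, with a reference to the thesis for its proof, in \cite{LM18}, and we know of no later proof of either.

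The paper \cite{LMP19} also contains lower bounds and faster networks with more inhibitors, which we do not revisit. Other work treats WTA with random input spike trains \cite{SCL19}.

\subsection{Our Contributions}

We prove both theorems with their hypotheses unchanged, and obtain the following convergence times.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
& With probability $\ge 1-\delta$ & In expectation\\
\hline
\cite{LMP19} & $72(\log_2 n+1)(\log_2(1/\delta)+1)$ & $108(\log_2 n+3)$\\
This work & $9(\lceil\log_2 n\rceil+7)(\log_2(1/\delta)+1)$ & $13(\lceil\log_2 n\rceil+7)$\\
\hline
\end{tabular}
\end{center}

\subsubsection{Comparison with the Earlier Proof}

The proof in \cite{LMP19} follows the competition between outputs until it ends. It shows that the number of competitors does not grow, and that it halves with probability about $1/2$ in each step. A stochastic domination lemma and a Chernoff bound then limit the duration. A separate argument compares the chances of ending with one competitor and with none. Altogether there are seven classes of configurations and nineteen intermediate statements, with error terms carried from one to the next.\footnote{Theorem~3.32 of \cite{LMP19} gives success probability $1/18$ per block of steps, while the concluding proofs there use $1/8$. The argument below confirms that the constants stated in their Theorems~3.2 and~3.3 are nevertheless valid.}

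Our proof has two lemmas and a corollary. Two changes account for the difference.
\begin{enumerate}
\item We separate the fair coins from the errors at the outset. Conditioning on the absence of errors leaves the coins exactly fair and independent, and turns the dynamics into a single rule on sets.
\item We do not determine when or how the competition typically ends. Given $k$ competitors, we look only at their next $\lceil\log_2k\rceil+1$ coins each. One explicit event forces a stable winner by then, and its probability has a closed form. This replaces the halving, domination, concentration, and comparison arguments together.
\end{enumerate}

\subsubsection{Sources of the Ideas}

The network, and the view of it as a coin-tossing competition, are due to \cite{LMP17,LMP19}. From \cite{LMP19} we also take the gap between zero and nonzero potentials (their Lemma~3.4) and the plan of the final restart arguments (their Section~3.7). We prove what we need of both. Elimination by coin tossing is classical: see \cite{BO90,GH16} and the Decay protocol of \cite{BGI92}. Isolating one of $k$ elements by about $\log_2k$ random halvings is the idea of Valiant and Vazirani \cite{VV86}. The same calculation, for a single sampling step at rate about $1/k$, is used in \cite[Section~5]{LMP19} for a network with $O(\log n)$ inhibitors. What we add is the reduction of the two-inhibitor network to that calculation.

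\subsection{Road Map}

Section~\ref{sec:model} recalls the model and the problem. Section~\ref{sec:two} defines the network and contains the whole proof. Section~\ref{sec:discussion} closes with remarks and a question.

\section{Spiking Neural Network Model}\label{sec:model}

We recall the part of the model of \cite{LMP19} that the theorems use.

\subsection{Network Structure and Dynamics}

A network has input neurons $x_1,\dots,x_n$, output neurons $y_1,\dots,y_n$, and finitely many auxiliary neurons. It is specified by real weights $w(v,u)$ and biases $b(u)$. The \emph{configuration} $N^t$ at time $t\ge0$ gives each neuron $u$ a state $u^t\in\{0,1\}$, where $1$ means firing. The inputs are held fixed, and $N^0$ is otherwise arbitrary.

For $t\ge1$, \emph{step $t$} produces $N^t$ from $N^{t-1}$. Given the past, the non-input neurons fire independently, $u$ with probability $f(\pot(u,t))$, where
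\[
\pot(u,t)=\sum_v w(v,u)\,v^{t-1}-b(u),\qquad f(z)=\frac1{1+e^{-z}}.
\]
Thus $(N^t)$ is a finite, time-homogeneous Markov chain.

\subsection{The Winner-Take-All Problem}

Let $J=\{i:x_i\text{ fires}\}$ and $S_t=\{i:y_i^t=1\}$. Call a set $S$ \emph{valid} if $S\subseteq J$ and $|S|=\min(1,|J|)$. For an integer stability time $t_s\ge1$, the \emph{convergence time} is
\[
T=\min\{t\ge0:\ S_t\text{ is valid and }S_t=S_{t+1}=\dots=S_{t+t_s}\}.
\]

\begin{definition}[Winner-Take-All Problems]
A network solves $\wta(n,t_c,t_s,\delta)$ if $\Pr[T\le t_c]\ge1-\delta$ for every fixed input and every initial configuration. It solves $\ewta(n,t_c,t_s)$ if $\E[T]\le t_c$ for every fixed input and every initial configuration.
\end{definition}

Neither problem constrains the behavior on inputs that vary in time. The first is vacuous for $\delta>1$, so we assume $0<\delta\le1$ throughout.

\section{A Short Analysis of the Two-Inhibitor Network}\label{sec:two}

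\subsection{Network Definition}

\begin{definition}[Two-Inhibitor Network \cite{LMP19}]
For $n\ge1$ and $\gamma>0$, the network $\Net$ has two auxiliary neurons, the inhibitors $a_s$ and $a_c$. Its nonzero weights and its biases are, for $1\le i\le n$,
\begin{gather*}
w(x_i,y_i)=3\gamma,\qquad w(y_i,y_i)=2\gamma,\\
w(a_s,y_i)=w(a_c,y_i)=-\gamma,\qquad w(y_i,a_s)=w(y_i,a_c)=\gamma,\\
b(y_i)=3\gamma,\qquad b(a_s)=\gamma/2,\qquad b(a_c)=3\gamma/2.
\end{gather*}
\end{definition}

Informally, the inhibitors count the firing outputs up to two, one step late. With no inhibitor firing, outputs join the competition at random. With two, they leave it at random. With one, the outputs are frozen.

Set $\Delta=\lceil\log_2n\rceil+7$. We prove the following.

\begin{tcolorbox}
\begin{theorem}[Two-Inhibitor WTA]\label{thm:high}
If $\gamma\ge4\ln((n+2)t_s/\delta)+10$, then $\Net$ solves $\wta(n,t_c,t_s,\delta)$ whenever $t_c\ge9\Delta(\log_2(1/\delta)+1)$.
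\end{theorem}
\end{tcolorbox}

\begin{tcolorbox}
\begin{theorem}[Two-Inhibitor Expected-Time WTA]\label{thm:exp}
If $\gamma\ge4\ln((n+2)t_s)+10$, then $\Net$ solves $\ewta(n,t_c,t_s)$ whenever $t_c\ge13\Delta$.
\end{theorem}
\end{tcolorbox}

Since $\Delta\le8(\log_2n+1)$, we have $9\Delta\le72(\log_2n+1)$ and $13\Delta\le108(\log_2n+3)$. So these statements contain Theorems~3.2 and~3.3 of \cite{LMP19}.

\spara{Proof Roadmap.}
\begin{itemize}
\item[] Section~\ref{sec:step}: Express an error-free step as a set operation, and deduce stability.
\item[] Section~\ref{sec:conv}: Show that $\Delta$ steps produce a stable configuration with probability $\ge1/12$.
\item[] Section~\ref{sec:complete}: Repeat, to obtain both theorems.
\end{itemize}

\subsection{One-Step Lemma and Stability}\label{sec:step}

We generate the execution from independent random variables $U(u,t)$, uniform on $[0,1]$: the non-input neuron $u$ fires at time $t\ge1$ exactly when $U(u,t)<f(\pot(u,t))$. Let
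\[
R_t=\{i\in J:\ U(y_i,t)<1/2\},\qquad \eta=e^{-\gamma/2},\qquad \eps=2(n+2)\eta.
\]
Call step $t$ \emph{clean} if all $n+2$ variables $U(\cdot,t)$ lie in $(\eta,1-\eta)$. By a union bound, a step fails to be clean with probability at most $\eps$.

From now on we assume the hypothesis on $\gamma$ in Theorem~\ref{thm:high}. The hypothesis in Theorem~\ref{thm:exp} is its case $\delta=1$. As $e^5>140$, it gives $\eps\le\delta^2/(70(n+2)t_s^2)$. Since $\Delta\le n+6\le3(n+2)$, we obtain
\begin{equation}\label{eq:eps}
\Delta\eps\le1/9\qquad\text{and}\qquad t_s\eps\le t_s^2\eps\le\delta/200.
\end{equation}
Write $h_t=a_s^t+a_c^t$ for the number of firing inhibitors.

\begin{tcolorbox}
\begin{lemma}[Effect of a Clean Step]\label{lem:step}
If step $t+1$ is clean, then
\[
h_{t+1}=\min(|S_t|,2)\qquad\text{and}\qquad
S_{t+1}=J\cap
\begin{cases}
S_t\cup R_{t+1}&\text{if }h_t=0,\\
S_t&\text{if }h_t=1,\\
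S_t\cap R_{t+1}&\text{if }h_t=2.
\end{cases}
\]
\end{lemma}
\end{tcolorbox}
\begin{proof}
Every potential is an integer multiple of $\gamma/2$, and $f(-\gamma/2)=1-f(\gamma/2)<\eta$. So in a clean step, a neuron with positive potential fires and a neuron with negative potential does not. A neuron with potential zero fires exactly when its variable $U$ is below $1/2$.

The inhibitors have potentials $\gamma(|S_t|-1/2)$ and $\gamma(|S_t|-3/2)$, which gives $h_{t+1}$. For $i\notin J$, the potential of $y_i$ is at most $-\gamma$. For $i\in J$ it is $\gamma(2y_i^t-h_t)$. As $h_t$ runs through $0,1,2$, this equals $2\gamma,\gamma,0$ if $i\in S_t$, and $0,-\gamma,-2\gamma$ if $i\notin S_t$. This gives $S_{t+1}$.
\end{proof}

Call $N^t$ \emph{settled} if $S_t$ is valid and, in case $J\ne\emptyset$, also $h_t=1$.

\begin{tcolorbox}
\begin{corollary}[Stability]\label{cor:stable}
A clean step takes a settled configuration to a settled configuration with the same firing outputs.
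\end{corollary}
\end{tcolorbox}
\begin{proof}
If $J=\emptyset$, then $S_{t+1}=\emptyset=S_t$. Otherwise $|S_t|=h_t=1$ and $S_t\subseteq J$, so $S_{t+1}=S_t$ and $h_{t+1}=1$.
\end{proof}

\subsection{Convergence to WTA}\label{sec:conv}

\begin{tcolorbox}
\begin{lemma}[Convergence from Any Configuration]\label{lem:conv}
For every $N^0$, the configuration $N^\Delta$ is settled with probability at least $1/12$.
\end{lemma}
\end{tcolorbox}
\begin{proof}
By \eqref{eq:eps}, steps $1,\dots,\Delta$ are all clean with probability at least $8/9$. Condition on this event for the rest of the proof. The variables $U$ of these steps are then independent and uniform on $(\eta,1-\eta)$, an interval symmetric about $1/2$. Hence $R_1,\dots,R_\Delta$ are independent uniformly random subsets of $J$. By Lemma~\ref{lem:step}, for $1\le t\le\Delta$ the pair $(S_t,h_t)$ is determined by $R_1,\dots,R_t$, and $S_t\subseteq J$.

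By Corollary~\ref{cor:stable}, it is enough to reach a settled configuration at some time up to $\Delta$. If $J=\emptyset$, then $N^1$ is settled. So assume $J\neq\emptyset$. Let $\tau$ be the first time $t\ge1$ at which either $N^t$ is settled, or $S_t\ne\emptyset$ and $h_t=2$.

\spara{Step 1: Starting the competition.}
We claim that $\tau\le6$ with probability at least $3/4$. If $S_1,\dots,S_4$ are all empty, then $h_2=h_3=0$, and so $R_3=S_3=\emptyset$ and $R_4=S_4=\emptyset$. This has probability at most $1/4$.

Otherwise $S_t\ne\emptyset$ for some $1\le t\le4$, and we check that $\tau\le t+2$. If $h_t=2$, then $\tau\le t$. If $h_t=1$, then either $|S_t|=1$ and $N^t$ is settled, or $S_{t+1}=S_t$ and $h_{t+1}=2$. If $h_t=0$, then $S_{t+1}\supseteq S_t$ and $h_{t+1}\ge1$, so one of the previous two cases holds at time $t+1$.

\spara{Step 2: Isolating a winner.}
Condition further on a value $\tau\le6$ and on $R_1,\dots,R_\tau$. The later sets $R_t$ remain independent and uniform, because $\tau$ is a stopping time. If $N^\tau$ is settled we are done, so suppose $h_\tau=2$. Put
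\[
k=|S_\tau|\ge1,\qquad r=\lceil\log_2k\rceil,\qquad q=2^{-r},
\]
and note that $\tau+r+1\le\Delta$. Let $\mathcal E$ be the event that, for some $i$,
\[
S_\tau\cap R_{\tau+1}\cap\dots\cap R_{\tau+r}=\{i\}\qquad\text{and}\qquad i\in R_{\tau+r+1}.
\]
Each element of $S_\tau$ lies in this intersection independently with probability $q$. We have $1/(2k)<q\le1/k$, and $p\mapsto p(1-p)^{k-1}$ is increasing on $[0,1/k]$. With Bernoulli's inequality this gives
\[
\Pr[\mathcal E]=\frac12\,kq(1-q)^{k-1}\ \ge\ \frac14\Bigl(1-\frac1{2k}\Bigr)^{k-1}\ \ge\ \frac18.
\]
(For $k=1$ the intersection is $S_\tau$ itself, and $\Pr[\mathcal E]=1/2$.)

Suppose $\mathcal E$ occurs. A step that begins with at least two firing outputs ends with both inhibitors firing. So, by induction,
\[
h_t=2\qquad\text{and}\qquad S_t=S_\tau\cap R_{\tau+1}\cap\dots\cap R_t
\]
from time $\tau$ up to and including the first time $\sigma\ge\tau$ with $|S_\sigma|\le1$. By the definition of $\mathcal E$, we have $\sigma\le\tau+r$, $S_\sigma=\{i\}$, and $i\in R_{\sigma+1}$. Therefore $S_{\sigma+1}=\{i\}$ and $h_{\sigma+1}=1$, so $N^{\sigma+1}$ is settled.

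\spara{Completing the lemma.}
Removing the conditioning, $N^\Delta$ is settled with probability at least $\frac89\cdot\frac34\cdot\frac18=\frac1{12}$.
\end{proof}

\subsection{Completing the Bounds}\label{sec:complete}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:high}}]
Let $\lambda=\log_2(1/\delta)+1\ge1$ and $j=\lceil8\lambda\rceil\le9\lambda$. Note that $(11/12)^8<1/2$. By Lemma~\ref{lem:conv} and the Markov property, the probability that none of $N^\Delta,N^{2\Delta},\dots,N^{j\Delta}$ is settled is at most
\[
(11/12)^j\le2^{-\lambda}=\delta/2.
\]
After the first settled configuration in this list, the next $t_s$ steps are clean except with probability $t_s\eps\le\delta/2$. If they are clean, the output stays valid and fixed by Corollary~\ref{cor:stable}. Hence $T\le j\Delta\le9\Delta\lambda$ with probability at least $1-\delta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exp}}]
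Fix the input. Let $M$ be the maximum of $\E[T]$ over all initial configurations, and let $M'\le M$ be the maximum over settled ones. Whatever the past, a block of $\Delta+t_s$ steps ends with $t_s+1$ equal valid outputs with probability at least $(1-t_s\eps)/12>0$. So $M$ is finite.

For any $m$, the time $T$ is at most $m$ plus the convergence time of the execution $N^m,N^{m+1},\dots$. Taking $m=\Delta$ and applying Lemma~\ref{lem:conv},
\[
M\le\Delta+\tfrac1{12}M'+\tfrac{11}{12}M,\qquad\text{that is,}\qquad M\le12\Delta+M'.
\]
From a settled configuration, $T=0$ unless one of the first $t_s$ steps is not clean. Taking $m=t_s$ on that event and using \eqref{eq:eps},
\[
M'\le t_s\eps\,(t_s+M)\le(1+M)/200.
\]
Together these give $199M\le2400\Delta+1$, and so $M\le13\Delta$.
\end{proof}

\section{Discussion and Future Work}\label{sec:discussion}

\subsection{Other Spike Probability Functions}

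The sigmoid entered the proof only in the first paragraph of the proof of Lemma~\ref{lem:step}. Both time bounds therefore hold for any increasing $f$ with $f(0)=1/2$, $f(-\gamma/2)\le\eta$, and $f(\gamma/2)\ge1-\eta$, provided that $\eps=2(n+2)\eta$ satisfies \eqref{eq:eps}.

\subsection{Networks with More Inhibitors}

Section~5.7 of \cite{LMP19} outlines, without full proofs, networks that trade inhibitors against time. They use two steps of history and thin the set of competitors at several different rates. It would be interesting to know whether a rule on sets like Lemma~\ref{lem:step} leads to short, complete proofs for them too.

\end{document}
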